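# How Few Must Speak for the Silent? Optimal Client Selection and Participation in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), a model trained by a few selected clients must serve many clients that never take part. Wu et al. argued that this is possible because clients are redundant, and proposed selecting them by the convex hull of their gradients. We determine, for $L$-smooth convex losses on a domain of radius $R$, how many clients must participate and how many selections are needed. Let $\kappa=LR^2/\epsilon$, and suppose that the gradient hull spans at most $r$ dimensions at every model. Then $\Theta(r/\gamma)$ participating clients and $\tilde\Theta(r+\sqrt{r\kappa})$ gradient uploads in total are necessary and sufficient to bring all but a $\gamma$ fraction of the non-participating clients within $\epsilon$ of the best worst-case loss. The optimal rule polls scalars and lets the worst-off client upload with probability proportional to the distance of its gradient from the span of the stored ones. Without polling, the optimal number of uploads for $M$ arbitrary clients is $\tilde\Theta(M\kappa^{1/3}+\sqrt{M\kappa})$. This is the first-order complexity of minimizing the maximum of $M$ smooth convex functions, and our upper bound closes the gap left by Carmon, Jambulapati, Jin and Sidford. Our lower bounds on uploads apply to protocols whose models are linear combinations of uploads.

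## I. Introduction

Federated learning involves three groups of clients. A large population uses the model, a smaller group participates in training, and a still smaller group is selected to send updates. A model that is good on average for the selected clients can be poor for an individual client outside that group.

Wu, Xu, Zeng, Wang and Liu [1] proposed to address this through selection. Their server keeps a table of past gradients and selects clients whose gradients are dissimilar to the others or are vertices of their convex hull. They support this with entropy-based bounds and experiments, but these do not say how many clients are enough. We therefore ask: **how many clients must participate, and how many selections must be made, for the model to serve almost every silent client?**

**Motivation.** Serving individual clients means minimizing the largest client loss. For the average of $M$ smooth convex losses, reusing old gradients reduces the number of uploads from $M\sqrt\kappa$ to about $M+\sqrt{M\kappa}$ [15], [16]. The largest loss is harder. It is not smooth, and the clients that matter change as the model moves. It is not clear whether a table of stale gradients is as useful here, or whether the dimension of the gradient hull can replace $M$.

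**Contributions.**

- We give a selection rule that needs $\tilde O(r+\sqrt{r\kappa})$ uploads when the gradient hull spans $r$ dimensions, whatever the number of clients and the model size. A hull of thickness $\zeta$ adds $O(\zeta^2R^2/\epsilon^2)$. All three terms are optimal.
- We show that $\Theta(r/\gamma)$ participants and $\tilde\Theta(r+\sqrt{r\kappa})$ uploads are simultaneously optimal for serving non-participating clients.
- We determine the best performance of rules that, like those of [1], see only past uploads. To our knowledge, this gives the first algorithm for the maximum of $M$ smooth convex functions whose oracle complexity is optimal up to logarithms for all $M$ and $\epsilon$.

## II. Related Work

The gap between participating and non-participating clients was studied for the average risk in [1]–[3]. Dwork, Hu and Shao [4] ask for low error on almost every unseen domain, and bound the number of training domains by a combinatorial dimension of the model class. We use the same goal. Our training objective is that of agnostic FL [5], and our passage from participants to silent clients is the support-constraint argument of Calafiore and Campi [6].

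Selection by loss [7] or by gradient diversity [8] has convergence guarantees with a non-vanishing bias term. Other methods sample by gradient norm [9], skip uploads that have changed little [10], or replace an upload by a projection coefficient [11]. These works concern the average loss.

For the maximum of smooth convex functions, Nesterov's method [12, Sec. 2.3] uses $O(M\sqrt\kappa)$ gradients. Carmon, Jambulapati, Jin and Sidford [13] proved the lower bound $\Omega(M\kappa^{1/3}+\sqrt{M\kappa})$ for randomized algorithms when the Lipschitz constant $G$ is unrestricted. Their later algorithm [14] uses $\tilde O(M\kappa^{1/3}+G^2R^2/\epsilon^2)$ evaluations, which matches this only for large $M$.

We borrow several tools. Algorithm 1 uses the two-loop structure of gradient sliding [17] and residual-based sampling in the spirit of [18]. Its analysis uses the determinant potential of online regression [19]. Algorithm 2 uses ball acceleration [13], [20], the damping step of [21], the linearization radius of [14], and lower-model updates as in SDCA and MISO [22], [23]. The hard instances adapt those of [13], [15], [24]. The new steps are the upload count in Lemmas 1 and 2 and the linearly convergent solver in Lemma 3.

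## III. Theoretical Framework

All proofs are in the appendix. The notation $\tilde O,\tilde\Theta$ hides logarithms of the problem parameters, but no dependence on the model dimension $d$.

### A. Preliminaries

Let $\mathcal I$ be the set of all clients and $\mathcal I_p=\{1,\dots,M\}$ the participating ones. Client $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$. Models lie in a closed convex set $\mathcal W$ with $0\in\mathcal W\subseteq\{\|w\|\le R\}$, and $\mathrm{Proj}$ is the projection onto it. In the lower bounds, $\mathcal W$ is the whole ball and $d$ is sufficiently large. We write $\kappa=LR^2/\epsilon$.

**Assumption 1.** Every $f_i$ is convex with $L$-Lipschitz gradient on $\mathbb R^d$, and $\|\nabla f_i\|\le G$ on $\mathcal W$.

**Definition 1 (Training objective).** For a nonempty closed convex set $\mathcal A$ of probability vectors on $\mathcal I_p$, let
$$F(w)=\max_{\alpha\in\mathcal A}\sum_{i\in\mathcal I_p}\alpha_if_i(w),\qquad F^*=\min_{\mathcal W}F .$$
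The whole simplex gives the *worst-client objective*. Other choices give weighted averages and the conditional value at risk.

**Definition 2 (Redundancy).** For an integer $r\ge1$, a family of clients is *$(r,\zeta)$-redundant* if, for every $w\in\mathcal W$, the convex hull of their gradients at $w$ lies within distance $\zeta$ of a linear subspace of dimension at most $r$.

The subspace may depend on $w$ and is unknown to the server. Under label skew with $C$ classes, the expected local losses are mixtures of $C$ class losses, so they are $(C,0)$-redundant. Bounded gradient dissimilarity, as assumed in [1], gives $(1,\zeta)$-redundancy. Any $M$ clients are $(M,0)$-redundant.

**Definition 3 (Protocols).** The server repeatedly broadcasts a model and selects clients. Each selection produces one *upload*, the gradient of that client at the model.

- An *informed* protocol may also poll clients for scalars, whose total number is bounded independently of $d$.
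- A *blind* protocol hears only from selected clients, each of which returns its loss and its upload.
- In a *span* protocol of either kind, every broadcast model and the output are linear combinations of earlier uploads.

Selection followed by weighted aggregation, started at $0$, is a span protocol. So are both our algorithms when $\mathcal W$ is the ball. Our lower bounds also allow an upload to be the displacement after any number of local gradient steps.

### B. Selection Complexity and Federated Generalization

**Theorem 1 (Uploads under informed selection).** Let the participants be $(r,\zeta)$-redundant and let $\Lambda=\log_2(2+G^2R^2/\epsilon^2)$. For every $\mathcal A$, Algorithm 1 returns $\hat w$ with $\mathbb EF(\hat w)\le F^*+\epsilon$. Its expected number of uploads is
$$O\Big(r\Lambda+\sqrt{r\Lambda\kappa}+\frac{\zeta^2R^2}{\epsilon^2}\Big),$$
and it polls in $O(1+\sqrt\kappa+G^2R^2/\epsilon^2)$ rounds.

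*Remark 1.* Taking $r=M$ and $\zeta=0$ gives $\tilde O(M+\sqrt{M\kappa})$ uploads for arbitrary clients. Up to logarithms, serving the worst client therefore costs no more uploads than serving the average client.

**Theorem 2 (Optimality).** Let $r\ge2$, $G\ge\max\{LR,\zeta\}$ and $G>\epsilon\sqrt r/R$. There is an $(r,\zeta)$-redundant family with the following property. Every span protocol that solves its worst-client objective to accuracy $\epsilon$ with probability at least $1/2$ makes
$$\Omega\big(r+\sqrt{r\kappa}+\zeta^2R^2/\epsilon^2\big)$$
uploads in expectation, even if the server knows all the losses.

Now draw the participants and one silent client, with loss $f_{\rm new}$, independently from an unknown distribution on $\mathcal I$. Let $\tau^*=\min_{w\in\mathcal W}\sup_{i\in\mathcal I}f_i(w)$. The goal is
$$\Pr\big[f_{\rm new}(\hat w)>\tau^*+\epsilon\big]\le\gamma. \tag{1}$$
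The left side is the expected fraction of unserved silent clients.

**Theorem 3 (Serving non-participating clients).** Let $0<\gamma\le1/4$ and $\Lambda'=\log(2+GR/(\epsilon\gamma))$.

(a) If $\mathcal I$ is $(r,0)$-redundant and $M\ge2(r+1)/\gamma$, a restarted version of Algorithm 1 achieves (1) with $O(r\Lambda'^2+\sqrt{r\kappa}\,\Lambda'^{3/2})$ expected uploads.

(b) Under the conditions of Theorem 2 with $\zeta=0$, any method that achieves (1) for all $(r,0)$-redundant populations needs $M\ge r/(8\gamma)$. If it is a span protocol, it also needs $\Omega(r+\sqrt{r\kappa})$ expected uploads.

*Remark 2.* Protecting rarer clients requires proportionally more participants, but only polylogarithmically more selections. Both numbers depend on the dimension of the hull and not on its number of vertices, which can equal $M$ even when $r=2$.

**Theorem 4 (Uploads under blind selection).** Let $M\ge2$, $\kappa\ge1$ and $0<\delta<1/2$. Assume no redundancy and no bound on $G$.

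(a) For every $\mathcal A$, Algorithm 2 is blind and returns $\hat w$ with $F(\hat w)\le F^*+\epsilon$ with probability at least $1-\delta$. Its number of uploads is
$$O\Big(\big(M(\kappa\log M)^{1/3}+\sqrt{M\kappa}\big)\log(2\kappa)\log\frac{M\kappa}{\delta}\Big).$$

(b) A blind span protocol that solves every worst-client objective to accuracy $\epsilon$ with probability at least $2/3$ needs a budget of $\Omega(M\kappa^{1/3}+\sqrt{M\kappa})$ uploads.

*Remark 3.* Blind protocols are the algorithms of the usual first-order oracle model, so part (a) matches the lower bound of [13]. We prove part (b) for completeness and to cover local steps. Comparing with Remark 1, polling lowers the worst-case number of uploads exactly when $M\gg\kappa^{1/3}\gg1$, up to logarithms. The gain reaches $\kappa^{1/3}$ at $M\ge\kappa$.

## IV. Methods

### A. Selection by Distance from the Gradient Table

The server nominates a client that is currently served badly. The part of its gradient that lies in the span of the table is sent as coefficients. The rest is sent only occasionally, and is reweighted so that the update stays unbiased. Set
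$$T=\Big\lceil\sqrt{\tfrac{\kappa}{r\Lambda}}\Big\rceil,\qquad K=2000\Big(Tr\Lambda+\frac\kappa T+\frac{\zeta^2R^2}{\epsilon^2}\Big),\qquad N=2\Big\lceil\frac{9G^2R^2}{\epsilon^2T}\Big\rceil,$$
$$\sigma=\frac{NR}{\sqrt K},\qquad a=\frac{6R^2}{\epsilon T(T+1)},\qquad a_k=ak,\qquad A_k=\frac{ak(k+1)}2 .$$

**Algorithm 1.** Start from $x_0=v_0=0$. In stage $k=1,\dots,T$, empty the table, set $z_0=v_{k-1}$, and repeat the following for $t=1,\dots,N$.

1. **(Poll.)** Broadcast $w_t=(A_{k-1}x_{k-1}+a_kz_{t-1})/A_k$ and collect the values $f_i(w_t)$. Take $\alpha\in\mathcal A$ attaining $F(w_t)$ and nominate $i_t\sim\alpha$.
2. **(Project.)** The nominee computes $g_t=a_k\nabla f_{i_t}(w_t)$ and its projection $\bar g_t$ onto the span of the table. It reports the coefficients of $\bar g_t$.
3. **(Select.)** With probability $p_t=\min\{1,\|g_t-\bar g_t\|/\sigma\}$, it uploads $g_t$, which joins the table, and the server sets $\hat g_t=\bar g_t+(g_t-\bar g_t)/p_t$. Otherwise $\hat g_t=\bar g_t$.
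4. **(Update.)** With $n_t=N/2+t$, set $z_t=\mathrm{Proj}\big(((n_t-1)z_{t-1}+v_{k-1}-\hat g_t)/n_t\big)$.

End the stage with $v_k=z_N$ and $x_k=\frac1N\sum_tw_t$. Return $x_T$.

**Communication cost.** Each upload is rebroadcast so that clients know the table. When $\mathcal W$ is the ball, models can then be broadcast as coefficients too, and the uploads are the only $d$-dimensional vectors ever transmitted.

### B. Maximum Entropy Aggregation with Blind Selection

Let $H$ be the Shannon entropy and $\mu=\epsilon/(2\log M)$. For $s\in\mathbb R^M$ define
$$\Phi(s)=\max_{\alpha\in\mathcal A}\{\langle\alpha,s\rangle+\mu H(\alpha)\}.$$
The maximizer $\alpha(s)$ is unique and equals $\nabla\Phi(s)$. The table now holds one affine function $\ell_i\le f_i$ per client, and we write $\ell=(\ell_1,\dots,\ell_M)$. Set
$$\rho=\sqrt{\frac{\mu}{2L}},\qquad T=\Big\lceil\max\big\{2,(R/\rho)^{2/3},\sqrt{\kappa/M}\big\}\Big\rceil,$$
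$$S=4T+\lceil T\log4\kappa\rceil,\qquad n=\Big\lceil68M\log\frac{544SM}\delta\Big\rceil .$$

**Procedure Refine$(c,\lambda)$.** Select every client at $c$ and let $\ell_i$ be the tangent of $f_i$ there. Let $\mathcal B=\{u\in\mathcal W:\|u-c\|\le\rho\}$. Repeat $n$ times:

1. **(Aggregate.)** Let $y$ minimize $\Phi(\ell(u))+\frac\lambda2\|u-c\|^2$ over $\mathcal B$, and let $\alpha=\alpha(\ell(y))$.
2. **(Select.)** With $\vartheta_i=(1+2L\alpha_i/\lambda)^{-1}$, select one client $i$ with probability proportional to $1/\vartheta_i$.
3. **(Update the table.)** Replace $\ell_i$ by $(1-\vartheta_i)\ell_i+\vartheta_i\big(f_i(y)+\langle\nabla f_i(y),\cdot-y\rangle\big)$.

Let $y$ be the minimizer for the final table. Return $y$ and a number $\lambda'\ge\lambda$ such that $y$ minimizes $\Phi(\ell(u))+\frac{\lambda'}2\|u-c\|^2$ over all of $\mathcal W$, with $\lambda'=\lambda$ unless $\|y-c\|=\rho$. Such a multiplier exists by Slater's condition, since $c\in\mathcal W$.

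**Algorithm 2.** Take all tangents at $0$ and let $x$ be the minimum-norm minimizer of $\Phi(\ell(\cdot))$ on $\mathcal W$. Set $v=0$ and $A=1/L$. While $A<4R^2/\epsilon$, and at most $S$ times, do the following.

1. Set $A'=AT/(T-1)$, $c=x+(v-x)/T$ and $\lambda=T^2/A'$.
2. Let $(y,\lambda')=\mathrm{Refine}(c,\lambda)$, $\theta=\lambda/\lambda'$ and $A^+=(1-\theta)A+\theta A'$.
3. Update $x\leftarrow((1-\theta)Ax+\theta A'y)/A^+$, $v\leftarrow\mathrm{Proj}(v+T(y-c))$ and $A\leftarrow A^+$.

Return $x$.

**Computation cost.** Between selections, the server solves an explicit convex program built from its table. As usual in oracle complexity, we treat this as exact. We claim no improvement in running time over [14].

## V. Comparison with Known Methods

The table lists uploads for the worst-client objective with $\zeta=0$, omitting logarithms.

| Method | Polling | Uploads |
|---|---|---|
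| All clients in every step [12] | no | $M\sqrt\kappa$ |
| Ball acceleration [13] | no | $M(GR/\epsilon)^{2/3}+\sqrt M\,(GR/\epsilon+\sqrt\kappa)$ |
| Ball acceleration [14] | no | $M\kappa^{1/3}+(GR/\epsilon)^2$ |
| **Algorithm 2 (optimal)** | no | $M\kappa^{1/3}+\sqrt{M\kappa}$ |
| Subgradient step on the worst client | yes | $(GR/\epsilon)^2$ |
| [12], uploading a basis of the gradients | yes | $r\sqrt\kappa$ |
| **Algorithm 1 (optimal)** | yes | $r+\sqrt{r\kappa}$ |

For example, take $L=G=R=1$ and $M=r=1/\epsilon$. The best baseline needs $\epsilon^{-3/2}$ uploads. The optimal numbers are $\epsilon^{-4/3}$ without polling and $\epsilon^{-1}$ with it.

## VI. Conclusion

For smooth convex losses, the dimension of the gradient hull determines both the participation and the number of selections needed to serve silent clients. Without fresh information from the clients, the optimal number of selections for $M$ arbitrary clients is $\tilde\Theta(M\kappa^{1/3}+\sqrt{M\kappa})$. Three questions remain open: the least polling compatible with optimal uploads, the optimal participation when $\zeta>0$, and the rates for non-convex losses.

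## Appendix

### A. Proof of Theorem 1

Write $\mathrm{avg}_t$ for $\frac1N\sum_{t=1}^N$. Lemma 1 shows that uploads are rare when the gradients stay near one subspace. Lemma 2 shows that, within a stage, they stay near the gradients at a single model.

**Lemma 1 (Few uploads).** Fix a subspace $\mathcal E$ of dimension at most $r$. In each round $t\le N$, vectors $g_t\in\mathbb R^d$ and $q_t\in\mathcal E$ with $\|q_t\|\le B$ are generated, possibly at random and depending on the past. Then $g_t$ is stored with probability $p_t=\min\{1,s_t/\sigma\}$, where $s_t$ is its distance from the span of the vectors stored so far. For every $\xi>0$, the expected number of stored vectors is at most
$$r\log_2\Big(1+\frac{B^2}{\xi^2}\Big)+\frac N\sigma\sqrt{2\xi^2+2\,\mathbb E\,\mathrm{avg}_t\|g_t-q_t\|^2}.$$

*Proof.* Let $\omega_t=1/p_t$ if $g_t$ is stored and $\omega_t=0$ otherwise. Given everything before the coin toss, $\omega_t$ has mean $1$ if $s_t>0$ and is $0$ if $s_t=0$. Put $\beta=N\xi^2/r$. For linear maps $X:\mathcal E\to\mathbb R^d$, define
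$$Q_t(X)=\beta\|X\|_F^2+\sum_{j\le t}\omega_j\|g_j-Xq_j\|^2,\qquad C_t=\beta I_{\mathcal E}+\sum_{j\le t}\omega_jq_jq_j^\top .$$
The minimizer is $X_t=\big(\sum_{j\le t}\omega_jg_jq_j^\top\big)C_t^{-1}$, and
$$Q_t(X)=Q_t(X_t)+\|(X-X_t)C_t^{1/2}\|_F^2 .$$
The range of $X_{t-1}$ lies in the span of the stored vectors, so $\|g_t-X_{t-1}q_t\|\ge s_t$.

Call round $t$ *new* if $q_t^\top C_{t-1}^{-1}q_t>p_t$, and *familiar* otherwise. This is decided before the coin toss.

Storing in a new round multiplies $\det C$ by $1+q_t^\top C_{t-1}^{-1}q_t/p_t>2$, and $\det C$ never decreases. By the AM–GM and Jensen inequalities, the expected number of vectors stored in new rounds is at most
$$\mathbb E\log_2\det(C_N/\beta)\le r\log_2\Big(1+\frac{NB^2}{r\beta}\Big)=r\log_2\Big(1+\frac{B^2}{\xi^2}\Big).$$

In a familiar round, the vector $\Delta=(X-X_{t-1})q_t$ satisfies $\|\Delta\|^2\le p_t\|(X-X_{t-1})C_{t-1}^{1/2}\|_F^2$ for every $X$. Storing in such a round therefore raises $\min Q$ by at least
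$$\frac1{p_t}\min_\Delta\big(\|\Delta\|^2+\|g_t-X_{t-1}q_t-\Delta\|^2\big)\ge\frac{s_t^2}{2p_t}.$$
The value $\min Q$ starts at $0$ and never decreases. Evaluating $Q_N$ at the inclusion map of $\mathcal E$ gives
$$\mathbb E\sum_{t\text{ familiar}}s_t^2\le2\,\mathbb E\min Q_N\le2N\xi^2+2\,\mathbb E\sum_t\|g_t-q_t\|^2 .$$
The expected number stored in familiar rounds is at most $\sigma^{-1}\mathbb E\sum_{t\text{ familiar}}s_t$. The Cauchy–Schwarz inequality finishes the proof. ∎

Let $w^*$ minimize $F$. The rest of this subsection uses the radius only through $\mathbb E\|v_0-w^*\|^2\le R^2$. It therefore applies to any random start $x_0=v_0\in\mathcal W$ and any $R$ satisfying this bound.

In stage $k$, define
$$\psi_k(z)=\frac{A_{k-1}x_{k-1}+a_kz}{A_k},\qquad h_i=A_k\,f_i\circ\psi_k,\qquad H_k=A_k\,F\circ\psi_k .$$
Then $g_t=\nabla h_{i_t}(z_{t-1})$. Each $h_i$ is convex and $\bar L$-smooth with $\bar L=2aL$, because $a_k^2/A_k\le2a$. Define the reference point
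$$u_k=\arg\min_{u\in\mathcal W}\Big\{H_k(u)+\tfrac12\|u-v_{k-1}\|^2\Big\}.$$
It is determined at the start of the stage and is used only in the analysis. Let $U_k$ be the expected number of uploads in stage $k$, and put
$$e_k=\mathbb E\,\mathrm{avg}_t\|g_t-\nabla h_{i_t}(u_k)\|^2,\qquad V_k=\frac{a_k^2G^2}N+\frac{\sigma^2U_k}{N^2},\qquad V=\sum_kV_k .$$

**Lemma 2 (Accuracy and gradient variation).**
$$A_T\,\mathbb E[F(x_T)-F^*]\le\tfrac34R^2+V,\qquad\sum_ke_k\le2\bar L\big(\tfrac34R^2+2V\big).$$

*Proof.* Write $v=v_{k-1}$. The point $z_t$ minimizes the $n_t$-strongly convex function
$$\langle\hat g_t,z\rangle+\tfrac12\|z-v\|^2+\tfrac{n_t-1}2\|z-z_{t-1}\|^2$$
over $\mathcal W$. Since $2(n_t-1)\ge N$, Young's inequality gives
$$\langle\hat g_t,z_{t-1}-z_t\rangle\le\tfrac{n_t-1}2\|z_t-z_{t-1}\|^2+\|\hat g_t\|^2/N .$$
Hence, for every $u\in\mathcal W$,
$$\langle\hat g_t,z_{t-1}-u\rangle+\tfrac12\|z_t-v\|^2\le\tfrac12\|u-v\|^2+\tfrac{n_t-1}2\|u-z_{t-1}\|^2-\tfrac{n_t}2\|u-z_t\|^2+\frac{\|\hat g_t\|^2}N .$$
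Average over $t$. The right side telescopes. Also $z_0=v$ implies $\sum_t\|z_t-v\|^2\ge\sum_t\|z_{t-1}-v\|^2$. Thus
$$\mathrm{avg}_t\Big[\langle\hat g_t,z_{t-1}-u\rangle+\tfrac12\|z_{t-1}-v\|^2\Big]\le\tfrac34\big(\|u-v\|^2-\|u-v_k\|^2\big)+\frac1{N^2}\sum_t\|\hat g_t\|^2 .$$

Over the upload coin, $\hat g_t$ has mean $g_t$ and second moment at most $a_k^2G^2+\sigma^2p_t$. Convexity and smoothness give
$$\langle g_t,z_{t-1}-u\rangle\ge h_{i_t}(z_{t-1})-h_{i_t}(u)+\frac{\|g_t-\nabla h_{i_t}(u)\|^2}{2\bar L}.$$
Suppose $u$ is determined at the start of the stage. Over the nomination, $h_{i_t}(z_{t-1})$ has mean $H_k(z_{t-1})$, and $h_{i_t}(u)$ has mean at most $H_k(u)$. Therefore
$$\begin{aligned}&\mathbb E\,\mathrm{avg}_t\Big[H_k(z_{t-1})-H_k(u)+\tfrac12\|z_{t-1}-v\|^2+\frac{\|g_t-\nabla h_{i_t}(u)\|^2}{2\bar L}\Big]\\&\qquad\le\tfrac34\,\mathbb E\big(\|u-v\|^2-\|u-v_k\|^2\big)+V_k .\end{aligned}\tag{2}$$

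Let $m_k=\mathbb E\,\mathrm{avg}_t\|z_{t-1}-v\|^2$. First take $u=w^*$ in (2). Convexity gives
$$\mathrm{avg}_tH_k(z_{t-1})\ge A_kF(x_k),\qquad H_k(w^*)\le A_{k-1}F(x_{k-1})+a_kF^* .$$
Summing over $k$, with $A_0=0$, yields
$$A_T\,\mathbb E[F(x_T)-F^*]+\tfrac12\sum_km_k\le\tfrac34R^2+V.\tag{3}$$
This proves the first claim.

Next take $u=u_k$ in (2). Strong convexity gives, for $z\in\mathcal W$,
$$H_k(z)-H_k(u_k)+\tfrac12\|z-v\|^2\ge\tfrac12\|u_k-v\|^2+\tfrac12\|z-u_k\|^2 .$$
Hence
$$\frac{e_k}{2\bar L}\le\mathbb E\,\mathrm{avg}_t\Big[\tfrac14\|u_k-v\|^2-\tfrac12\|z_{t-1}-u_k\|^2\Big]+V_k\le\tfrac12m_k+V_k ,$$
where the last step uses $\|u_k-v\|^2\le2\|z_{t-1}-u_k\|^2+2\|z_{t-1}-v\|^2$. Summing and applying (3) proves the second claim. ∎

*Proof of Theorem 1.* Let $U=\sum_kU_k$, $\chi=U/K$ and $Z=\zeta^2R^2/\epsilon^2$. The parameters satisfy
$$A_T=\frac{3R^2}\epsilon,\qquad T\sum_ka_k^2\le aT^2A_T\le\frac{18R^4}{\epsilon^2},\qquad\bar LT\le\frac{12\kappa}T,\qquad V\le R^2(1+\chi).$$

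Condition on the start of stage $k$. Let $\mathcal E$ be the subspace of Definition 2 at the model $\psi_k(u_k)$, and let $q_t$ be the projection of $\nabla h_{i_t}(u_k)$ onto $\mathcal E$. Then
$$\|q_t\|\le a_kG,\qquad\|g_t-q_t\|^2\le2\|g_t-\nabla h_{i_t}(u_k)\|^2+2a_k^2\zeta^2 .$$
Lemma 1 with $\xi=a_k\epsilon/R$, followed by Jensen's inequality, gives
$$U_k\le r\Lambda+\frac{\sqrt K}R\sqrt{2a_k^2\epsilon^2/R^2+4a_k^2\zeta^2+4e_k}.$$
Sum over $k$ using Cauchy–Schwarz and Lemma 2:
$$U\le Tr\Lambda+\sqrt{K\Big(36+72Z+\frac{96\kappa}T\big(\tfrac{11}4+2\chi\big)\Big)} .$$

We have $Tr\Lambda\le K/2$ and $36+72Z+456\kappa/T\le K/4$. If $\chi>1$, the last display would give $\chi\le\frac12+\frac12\sqrt\chi<\chi$, a contradiction. Hence
$$U\le K\le2000\big(r\Lambda+2\sqrt{r\Lambda\kappa}+Z\big).$$
Now $V\le2R^2$, so Lemma 2 gives $\mathbb E[F(x_T)-F^*]\le\epsilon$. The number of polling rounds is $NT\le18G^2R^2/\epsilon^2+2T$. ∎

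### B. Proof of Theorem 2

Call a client *served* if its loss at the output is at most $F^*+\epsilon$. We give one family for each term.

*Family 1.* Let $f_j(w)=-Gw_j$ for $j\le r$. Then $F^*=-GR/\sqrt r<-\epsilon$. Coordinate $j$ of the output is zero unless client $j$ has uploaded, so every served client has uploaded.

*Family 2.* Let $f_j(w)=-\zeta w_j$ for $j\le\lceil Z\rceil-1$, where $Z=\zeta^2R^2/\epsilon^2$. This family is needed only if $Z>2$. It is $(1,\zeta)$-redundant and has $F^*<-\epsilon$, so again every served client has uploaded.

*Family 3.* Let $r'=\lfloor r/2\rfloor$ and $J=\lfloor\sqrt{\kappa/r}/3\rfloor$. We may assume $J\ge1$, since otherwise $\sqrt{r\kappa}<3r$. Use coordinates $w_{j,l}$ for $j\le r'$ and $1\le l\le J$, and let $w_{j,0}$ denote the constant $R/\sqrt{r'J}$. Block $j$ has two clients,
$$f_{j,b}(w)=\frac L8\sum_{1\le l\le J,\ l\equiv b\ (\mathrm{mod}\ 2)}(w_{j,l}-w_{j,l-1})^2,\qquad b\in\{0,1\}.$$
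These losses are $L/2$-smooth. They all vanish at the point whose coordinates equal $w_{j,0}$, which has norm $R$. Thus $F^*=0$, and the gradients have norm at most $LR$ on $\mathcal W$. There are at most $r$ clients, so the family is $(r,0)$-redundant.

No client owns two consecutive terms. An upload therefore extends the support of its block by at most one coordinate, even after local steps. If block $j$ has made fewer than $J$ uploads, then $w_{j,J}=0$, and Cauchy–Schwarz gives
$$f_{j,0}(w)+f_{j,1}(w)\ge\frac{LR^2}{8r'J^2}\ge\frac{9\epsilon}4 .$$
So serving both clients of a block takes at least $J$ uploads from that block.

A successful run serves every client. The three families thus require at least $r$, $\lceil Z\rceil-1$ and $r'J$ uploads with probability at least $1/2$. Choose the family with the largest requirement. ∎

### C. Proof of Theorem 3

*(a)* Let $\nu=\epsilon/R^2$, and let $\bar w$ be the unique minimizer over $\mathcal W$ of
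$$\max_{i\le M}f_i(w)+\tfrac\nu2\|w\|^2 .$$
Comparing with a model that attains $\tau^*$ gives $\max_{i\le M}f_i(\bar w)\le\tau^*+\epsilon/2$.

Consider the same problem with the silent client added. Optimality of its solution is certified by a convex combination of the gradients of the active clients. These gradients lie in a subspace of dimension at most $r$, so by Carathéodory's theorem $r+1$ of them suffice. Deleting any other client changes neither the solution nor the optimal value. At most $r+1$ of the $M+1$ exchangeable clients can therefore change this pair when deleted, and so
$$\Pr\Big[f_{\rm new}(\bar w)>\max_{i\le M}f_i(\bar w)\Big]\le\frac{r+1}{M+1}\le\frac\gamma2 .$$

It remains to approximate $\bar w$. The losses $f_i+\frac\nu2\|\cdot\|^2$ are $(L+\nu)$-smooth and $(r+1,0)$-redundant, with gradients bounded by $G+\nu R$. For $j=0,1,\dots$, run Algorithm 1 on their worst-client objective, starting from the previous output. Use radius parameter $R_j=2^{-j}R$ and accuracy $\nu R_j^2/8$.

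By Theorem 1 and $\nu$-strong convexity, run $j$ reduces the bound on the mean squared distance to $\bar w$ from $R_j^2$ to $R_{j+1}^2$. Stop once $R_j\le\epsilon\sqrt\gamma/(3G)$. Markov's inequality gives
$$\Pr\big[G\|\hat w-\bar w\|>\epsilon/2\big]\le\gamma/2,$$
which proves (1).

There are $O(\Lambda')$ runs. In each, $\kappa$ is replaced by $8(\kappa+1)$ and $\Lambda$ by $O(\Lambda')$. This gives the stated number of uploads. The number of polling rounds is polynomial in $\kappa$ and $GR/(\epsilon\gamma)$.

*(b)* Choose signs $s\in\{\pm1\}^r$ uniformly. For each $j\le r$, a client has loss $-Gs_jw_j$ with probability $4\gamma/r$. Otherwise it has the constant loss $-GR$. Then $\tau^*=-GR/\sqrt r<-\epsilon$, so type $j$ is served only if $s_j\hat w_j>0$.

Type $j$ is absent from the participants with probability at least $1-4\gamma M/r$. In that case $s_j$ is independent of the output. Averaged over $s$, the left side of (1) is therefore at least $2\gamma(1-4\gamma M/r)$, which exceeds $\gamma$ if $M<r/(8\gamma)$.

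For uploads, take the uniform distribution on Family 1 or Family 3. By (1), in expectation at least $3r/4$ types of Family 1 are served, and both types are served in at least $r'/2$ blocks of Family 3. The counts in Appendix B give $3r/4$ and $r'J/2$ expected uploads. ∎

### D. Proof of Theorem 4

Write $f=(f_1,\dots,f_M)$ and $F_\mu=\Phi\circ f$. The function $\Phi$ is convex, nondecreasing in each coordinate, and $1$-Lipschitz in the maximum norm. Hence $F_\mu$ is convex. Also $F\le F_\mu\le F+\epsilon/2$.

**Lemma 3 (Linear convergence of Refine).** Let $Q=M+2L/\lambda$. The output $(y,\lambda')$ of Refine$(c,\lambda)$ satisfies
$$F_\mu(u)\ge F_\mu(y)+\lambda'\langle c-y,u-y\rangle-\Gamma\qquad\text{for all }u\in\mathcal W,\tag{4}$$
where $\Gamma\ge0$ and $\mathbb E\Gamma\le4Q\mu\,e^{-n/(4Q)}$.

*Proof.* Fix the current table, with minimizer $y$, minimum value $D$ and weights $\alpha$. Let $P^*$ be the minimum of $F_\mu+\frac\lambda2\|\cdot-c\|^2$ on $\mathcal B$. Put
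$$\eta_i=f_i(y)-\ell_i(y),\qquad\Gamma=\Phi(f(y))-\Phi(\ell(y)).$$
Since $\ell\le f$, we have $0\le P^*-D\le\Gamma$.

Each $\ell_i$ is a convex combination of tangents at points of $\mathcal B$, so $0\le\eta_i\le2L\rho^2=\mu$. Each $f_i-\ell_i$ is nonnegative and $L$-smooth on $\mathbb R^d$, so
$$\|\nabla f_i(y)-\nabla\ell_i\|^2\le2L\eta_i.\tag{5}$$

*The gap is controlled by the current weights.* The vector $\alpha$ minimizes $\mathrm{KL}(\cdot\|\pi)$ over $\mathcal A$, where $\pi_i\propto e^{\ell_i(y)/\mu}$. The Pythagorean inequality [25, Thm. 11.6.1] states that
$$\mathrm{KL}(\alpha'\|\pi)\ge\mathrm{KL}(\alpha'\|\alpha)+\mathrm{KL}(\alpha\|\pi)\qquad\text{for all }\alpha'\in\mathcal A .$$
Equivalently, $\langle\alpha',\ell(y)\rangle+\mu H(\alpha')\le\Phi(\ell(y))-\mu\,\mathrm{KL}(\alpha'\|\alpha)$. Maximizing over the whole simplex, and using $e^x\le1+2x$ on $[0,1]$, we get
$$\Gamma\le\max_{\alpha'}\{\langle\alpha',\eta\rangle-\mu\,\mathrm{KL}(\alpha'\|\alpha)\}=\mu\log\sum_i\alpha_ie^{\eta_i/\mu}\le2\langle\alpha,\eta\rangle.\tag{6}$$

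*One selection raises the minimum.* Since $\alpha=\nabla\Phi(\ell(y))$, optimality of $y$ gives, for $u\in\mathcal B$,
$$\Phi(\ell(y))+\langle\alpha,\ell(u)-\ell(y)\rangle+\tfrac\lambda2\|u-c\|^2\ge D+\tfrac\lambda2\|u-y\|^2 .$$
Suppose client $i$ is selected, producing the table $\ell^+$ with minimum $D^+$. Convexity of $\Phi$ gives
$$\Phi(\ell^+(u))+\tfrac\lambda2\|u-c\|^2\ge D+\tfrac\lambda2\|u-y\|^2+\alpha_i\vartheta_i\big(\eta_i+\langle\nabla f_i(y)-\nabla\ell_i,u-y\rangle\big).$$
Minimize the right side over $\mathbb R^d$. By (5) and $\alpha_i\vartheta_iL/\lambda\le1/2$,
$$D^+-D\ge\alpha_i\vartheta_i\eta_i\Big(1-\frac{\alpha_i\vartheta_iL}\lambda\Big)\ge\tfrac12\alpha_i\vartheta_i\eta_i .$$
Client $i$ is selected with probability $1/(Q\vartheta_i)$, so (6) gives
$$\mathbb E[D^+-D]\ge\frac{\langle\alpha,\eta\rangle}{2Q}\ge\frac\Gamma{4Q}.\tag{7}$$

Thus $\mathbb E[P^*-D]$ starts at no more than $\mu$ and contracts by the factor $1-1/(4Q)$ in each step. Since $D^+\le P^*$, inequality (7) also shows that $\Gamma\le4Q(P^*-D)$ for every table. This bounds $\mathbb E\Gamma$ for the final table.

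Finally, the definition of $\lambda'$ gives, for $u\in\mathcal W$,
$$F_\mu(u)\ge\Phi(\ell(u))\ge\Phi(\ell(y))+\lambda'\langle c-y,u-y\rangle,$$
which is (4). ∎

*Proof of Theorem 4(a).* Let $u^*$ minimize $F_\mu$ on $\mathcal W$, and define
$$\mathrm{gap}(x)=F_\mu(x)-F_\mu(u^*),\qquad\Psi=A\,\mathrm{gap}(x)+\tfrac12\|v-u^*\|^2 .$$
The tangents at $0$ have error at most $LR^2/2$ on $\mathcal W$. Hence initially $\mathrm{gap}(x)\le LR^2/2$ and $\Psi\le R^2$.

Apply (4) at $x$ with weight $A$ and at $u^*$ with weight $A'-A=A'/T$. Using $A'c=Ax+(A'/T)v$, we obtain
$$A'\mathrm{gap}(y)-A\,\mathrm{gap}(x)\le A'\Gamma-A'\lambda'\|y-c\|^2+\frac{A'\lambda'}T\langle c-y,v-u^*\rangle .$$
By convexity, the change in $A\,\mathrm{gap}(x)$ during the step is at most $\theta$ times the left side. Note that $\theta A'\lambda'=T^2$. The change in $\frac12\|v-u^*\|^2$ is at most
$$T\langle y-c,v-u^*\rangle+\tfrac12T^2\|y-c\|^2 .$$
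Adding the two bounds gives
$$\Psi^+\le\Psi+A'\Gamma-\tfrac12T^2\|y-c\|^2.\tag{8}$$

In every step $A'\le8R^2/\epsilon$, so $Q\le M+16\kappa/T^2\le17M$. By Lemma 3, the bound $\mu\le\epsilon$ and the choice of $n$, the sum of $A'\Gamma$ over the at most $S$ steps has expectation at most $\delta R^2$. With probability at least $1-\delta$, this sum is at most $R^2$. Assume this event.

Then $\Psi\le2R^2$ throughout. A step with $\theta<1$ has $\|y-c\|=\rho$, so by (8) there are at most $4R^2/(T^2\rho^2)\le4T$ such steps. Every other step multiplies $A$ by at least $e^{1/T}$, and $A$ never decreases. Hence $A$ reaches $4R^2/\epsilon$ within $S$ steps. At that point $\mathrm{gap}(x)\le\epsilon/2$, so $F(x)\le F^*+\epsilon$.

The number of uploads is at most $M+S(M+n)$. Since $(R/\rho)^2=4\kappa\log M$, this has the stated order. ∎

*Proof of Theorem 4(b).* Theorem 2 with $r=M$ and $\zeta=0$ gives $\Omega(M+\sqrt{M\kappa})$, duplicating a client if necessary. It remains to prove $\Omega(M\kappa^{1/3})$ for $\kappa\ge27$.

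Let $J=\lfloor\kappa^{1/3}/3\rfloor$ and $m=\lfloor M/2\rfloor$, and fix two disjoint groups of $m$ clients. Let $w_0$ denote the constant $R/\sqrt J$. For $1\le l\le J$, give the term $\frac L8(w_l-w_{l-1})^2$ to an independent uniformly random client, from the first group if $l$ is odd and from the second if $l$ is even. Each client's loss is the sum of its terms.

Then $F^*=0$. If $w_J=0$, some difference $|w_l-w_{l-1}|$ is at least $R/J^{3/2}$, so $F(w)\ge LR^2/(8J^3)>\epsilon$.

Let phase $l$ begin when phase $l-1$ ends, and end when the owner of term $l$ is next selected. No client owns consecutive terms. By induction, all models in phase $l$ are supported on the first $l-1$ coordinates, and no reply in that phase depends on the owners of later terms. This holds even with local steps.

The owner of term $l$ is therefore uniform in its group when phase $l$ begins, and each unsuccessful selection excludes at most one candidate. So the total length of the $J$ phases stochastically dominates $\sum_lY_l$, where the $Y_l$ are independent and uniform on $\{1,\dots,m\}$. Markov's inequality applied to $\sum_l(m-Y_l)$ gives
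$$\Pr\Big[\sum_lY_l\le mJ/8\Big]\le\tfrac47<\tfrac23 .$$
A budget larger than $mJ/8=\Omega(M\kappa^{1/3})$ is therefore necessary. ∎
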